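# Subpacketization Limits of Rate-Optimal D2D Coded Caching: Equal versus Unequal Packet Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The device-to-device (D2D) coded caching scheme of Ji, Caire, and Molisch (JCM) attains the rate $(K-t)/t$ with $t\binom Kt$ packets per file, where each of $K$ users caches a fraction $t/K$ of the library. We study how many packets this rate requires, assuming at least $K$ files and an uncoded placement that is the same for all files. The answer depends on whether packets must have equal sizes.

With unequal sizes, we construct rate-optimal schemes for all $K$ and $t$. At any fixed memory ratio they use $O(\log^2K)\binom Kt$ packets, while $(1-o(1))\binom Kt$ packets are necessary.

With equal sizes and linear delivery, the factor $t$ cannot be removed when $t$ is a prime power and $K>2t$: at least $\frac12(1-t^{-1/2})\,t\binom Kt$ packets are needed. Within this range, the JCM subpacketization is asymptotically optimal as $t\to\infty$ through the primes. For $t$ a power of two and even $K>2t$, we determine the minimum exactly. It is attained by the two-group design of Zhang, Caire, and Ji.

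## I. Introduction

### A. Background: D2D Coded Caching

In D2D coded caching [1], $K$ users each store a fraction $\mu=M/N$ of a library of $N$ files and then serve one another's demands by coded broadcasts. For an integer $t=K\mu$, the JCM scheme has rate and subpacketization

$$R_{\rm JCM}=\frac{K-t}{t},\qquad F_{\rm JCM}=t\binom Kt .$$

This rate is optimal under uncoded placement when $N\ge K$; see [3], [4], and Lemma 1 below. The factor $\binom Kt$ counts the subfiles of the Maddah-Ali–Niesen placement [2]. The factor $t$ is specific to D2D networks. It arises because each requested subfile is delivered in $t$ pieces by $t$ different users.

### B. Finite-Length Coded Caching

*1) Shared-link:* The effect of finite file length was analyzed by Shanmugam et al. [5]. The placement delivery arrays of Yan et al. [6] led to many designs that accept a higher rate in exchange for fewer packets.

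*2) D2D:* Most D2D designs make the same exchange [8], [9]. Less is known at the optimal rate.

Wang et al. [7] introduced D2D placement delivery arrays (DPDAs) and proved lower bounds on their subpacketization for $t\in\{1,2,K-2,K-1\}$.

Zhang, Caire, and Ji [10] developed the packet type-based (PT) framework, which groups the users and lets only some of them transmit. For even $K$ and $t$, their two-group design uses at most $F_{\rm JCM}/2$ packets. A second design uses $o(F_{\rm JCM})$ packets when, in addition, $K-t=O(\log\log K)$. They posed two problems that we address: explicit designs for arbitrary $(K,t)$, and lower bounds that decide whether the PT reductions are optimal.

In [11], the same authors allowed unequal packet sizes and obtained a constant-factor reduction for odd $K$ and even $t$.

None of these works gives an order-wise reduction at the optimal rate for a fixed memory ratio, or a lower bound on the subpacketization for $3\le t\le K-3$.

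### C. Main Idea of this Paper

**Question 1:** *Can the factor $t$ be removed at a fixed memory ratio without increasing the rate?*

**Question 2:** *For small caches, is the factor $1/2$ of [10] a limit of the PT framework or of all schemes with equal packets?*

We describe a scheme by the sizes of its subfiles. At the optimal rate, these sizes determine how much each user sends in each multicast group. Equal packets force these amounts to be integers, whereas unequal packets only require them to be nonnegative.

For Question 1, we divide the users into small groups. In almost every multicast group, only the user groups that are unusually well represented transmit. An integral formula supplies subfile sizes for which this rule is exactly rate-optimal.

For Question 2, we show that integrality is very restrictive when $t$ is a power of a prime $p$ and $K>2t$. The users then carry fixed colors modulo $p$, and any two users of a multicast group send amounts that differ, modulo $p$, by the difference of their colors. If two colors occur, many users must transmit. If only one occurs, a descent argument shows that the subfile sizes are a linear function wherever they are small on average, and the memory constraint limits how often this can happen.

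### D. Summary of Contributions

All results assume $N\ge K$ and the same uncoded placement for every file.

- With unequal packets, the factor $t$ can be replaced by $O(\log^2K)$ at any fixed memory ratio, and by $O(\log^3t)$ whenever $2\le t\le K/2$.
- For any delivery, at most a fraction $(2+\ln t)/t$ of the subfiles can be excluded. In the regimes above, our construction is therefore optimal up to a polylogarithmic factor.
- With equal packets and linear delivery, $F_{\rm JCM}$ is order-optimal for every prime power $t$ and every $K>2t$. In this range we find the asymptotic constant for large prime $t$, and the exact minimum for $t=2^e$ and even $K$.

### E. Paper Organization

Section II gives the model and Section III the results. Section IV sets up the common framework. Sections V–VII prove the three theorems, and Section VIII concludes.

### F. Notation Convention

We write $[K]=\{1,\dots,K\}$, $\bar t=K-t$, $X+k=X\cup\{k\}$, $X-k=X\setminus\{k\}$, and $(a)_i=a(a-1)\cdots(a-i+1)$. Unless stated otherwise, $A$, $T$, and $S$ are user sets of sizes $t-1$, $t$, and $t+1$, and random sets are uniform. For weights $w_j$, we put $w(X)=\sum_{j\in X}w_j$.

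## II. Problem Statement

### A. System Model

There are $N\ge K$ independent files $W_1,\dots,W_N$, each consisting of $L$ uniform symbols of a finite field. We assume $t=KM/N\in[K-1]$.

All files are cut at the same positions into $F$ packets, and corresponding packets of all files are stored by the same users. Each user stores at most $\mu L$ symbols of each file. The *subfile* $W_{i,T}$ consists of the packets of $W_i$ stored by exactly the users in $T$.

After the demands $d_1,\dots,d_K$ are revealed, user $k$ broadcasts a function $Y_k$ of its cache $Z_k$. Every user must recover its file without error. The rate is the worst-case total length of the broadcasts divided by $L$. A scheme is *rate-optimal* if its rate is at most $R_{\rm JCM}$.

### B. Homogeneous vs. Heterogeneous Subpacketization

**Definition 1.** A scheme is *homogeneous* if all packets have the same length and every transmitted packet is a linear combination of whole packets with scalar coefficients. The least $F$ of a rate-optimal homogeneous scheme is $F^*_{\rm hom}$.

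This class contains the JCM scheme, the DPDA schemes of [7] with one block per request, and the PT designs of [10]. One-shot decoding is not required.

**Definition 2.** A scheme is *heterogeneous* if packets may have different lengths and every message is a sum of equally long concatenations of whole packets. The least $F$ of a rate-optimal heterogeneous scheme is $F^*_{\rm het}$.

As in [11], subpacketization here means the number of packets per file.

### C. A Quick Example

**Example 1.** Let $(K,t)=(6,3)$ and divide the users into three pairs. Give length 3 to the eight subfiles whose label contains no pair, and length 6 to the other twelve. Then $L=96$.

In a multicast group containing one pair, the two paired users send 3 symbols each. In a group containing two pairs, all four users send 2 symbols each. The total is $12\cdot6+3\cdot8=96$ symbols, so the rate is $1=R_{\rm JCM}$.

A short subfile is always sent whole. A long subfile is sent as $3+3$ or as $2+2+2$, so four packets of lengths $2,1,1,2$ suffice. Hence $F=56<60=F_{\rm JCM}$. With equal packets, the same transmissions would need 96 packets. ◊

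## III. Main Results

| | Theorem 1 | Theorem 2 | Theorem 3 |
|---|---|---|---|
| Schemes | heterogeneous | any delivery | homogeneous |
| Range | $2\le t\le K-2$ | $1\le t\le K-1$ | $t$ a prime power, $K>2t$ |
| $F/\binom Kt$ | $O(\log^2K)$ for fixed $\mu$ | $\ge1-\frac{2+\ln t}{t}$ | $\ge\frac12(t-\sqrt t)$ |

**Theorem 1 (Order-Wise Reduction with Unequal Packets).** *There is an absolute constant $C$ such that, whenever $s=\min\{t,K-t\}\ge2$,*

$$\frac{F^*_{\rm het}}{F_{\rm JCM}}\le C\,\min\Big\{\ln s,\frac1\mu\Big\}\,\frac{\ln^2s}{s}.$$

The proof is in Section V. The ratio vanishes whenever $t$ and $K-t$ both grow, with no parity or divisibility condition. For fixed $\mu\in(0,1)$, the bound reads $F^*_{\rm het}=O(\ln^2K)\binom Kt$.

**Theorem 2 (Limit of Subfile Saving).** *In the model of Section II-A, the number of nonempty subfiles per file of any rate-optimal scheme, and hence its subpacketization, is at least*

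$$\max\Big\{\frac12,\;1-\frac{2+\ln t}{t}\Big\}\binom Kt .$$

The proof is in Section VI. Thus subfile saving, one of the two reduction mechanisms of [10], becomes negligible as $t$ grows.

**Theorem 3 (Limits of Equal Packets).** *Let $t\ge2$ be a prime power and let $K>2t$.*

*(i) We have*

$$F^*_{\rm hom}\ge\frac12\Big(1-\frac1{\sqrt t}\Big)F_{\rm JCM}.$$

*(ii) If $t$ is a power of two and $K$ is even, then*

$$F^*_{\rm hom}=\frac t2\left[\binom Kt-\Big(1-\frac tK\Big)\binom{K/2}{t/2}^2\right].\tag{1}$$

*(iii) If $t$ is prime, then*

$$F^*_{\rm hom}\ge\Big(1-\frac{5+\sqrt{8t\ln t}}{t}\Big)F_{\rm JCM}.$$

The proof is in Section VII. The theorem has three implications.

1. *Exact optimality of a PT design:* The value (1) is attained by the two-group design of [10]. For $t=2$ it equals the bound $K^2/4$ of [7].
2. *No universal saving:* By (iii), no homogeneous construction can save a fixed percentage of $F_{\rm JCM}$ at all memory points below $1/2$.
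3. *Separation:* For prime powers $t$ and $K>2t$, Theorems 1 and 3 give $F^*_{\rm hom}/F^*_{\rm het}=\Omega(t/\ln^3t)$.

Section VII-E shows that neither hypothesis of Theorem 3 can simply be dropped.

## IV. Size Profile Framework

### A. Size Profiles

For a nonzero function $\alpha:\binom{[K]}t\to\mathbb R_{\ge0}$, define

$$y(S)=\frac1t\sum_{j\in S}\alpha(S-j),\qquad x(S,j)=y(S)-\alpha(S-j)\quad(j\in S).$$

Summation gives

$$\sum_{j\in S}x(S,j)=y(S),\qquad \sum_{j\in T}x(T+k,j)=\alpha(T)\quad(k\notin T).\tag{2}$$

We think of $\alpha(T)$ as a subfile size and of $x(S,j)$ as the amount that user $j$ sends in the multicast group $S$. We abbreviate $x_k(T)=x(T+k,k)$.

**Definition 3.** The function $\alpha$ is a *profile* if

- **(P1)** $x(S,j)\ge0$ for all $j\in S$;
- **(P2)** $\sum_{T\ni k}\alpha(T)$ is the same for all users $k$.

A profile is *integral* if $\alpha$ and $y$ take integer values.

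Condition (P1) is an instance of the super-metric inequalities of Deza and Dutour [20].

**Lemma 1.** *In a rate-optimal scheme, every packet is stored by exactly $t$ users and the subfile sizes form a profile. If the scheme is homogeneous and sizes are measured in packets, the profile is integral.*

The proof, in Appendix A, examines equality in the inductive converse of Li et al. [4].

### B. Cache Placement and Delivery from a Profile

For $k\notin T$, the *pattern* of $(T,k)$ is the multiset of positive numbers among $x(T+k,j)$, $j\in T$. By (2), its parts sum to $\alpha(T)$.

**Lemma 2.** *A rational profile yields, for a suitable $L$, a rate-optimal heterogeneous scheme. The number of packets in subfile $T$ is at most the total number of parts in the distinct patterns of $T$. An integral profile yields a rate-optimal homogeneous scheme with $F=\sum_T\alpha(T)$.*

*Proof.* Scale $\alpha$ so that it is integral, and give subfile $T$ length $\alpha(T)$. By (P2), every user stores a fraction $t/K$ of each file.

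For each distinct pattern of $T$, cut the subfile into consecutive segments of the prescribed lengths. The packets are the intervals left by all these cuts.

In group $S$, assign the segments of $W_{d_k,S-k}$ to the users $j\in S-k$ so that $j$ is assigned length $x(S,j)$. User $j$ sends the sum of its $t$ assigned segments. Each receiver knows all summands except its own. Every transmitted symbol therefore serves $t$ users, and $(K-t)L$ symbols are missing in total, so the rate is $R_{\rm JCM}$.

For an integral profile, use packets of unit length instead. ∎

### C. Averages of a Profile

For a profile $\alpha$ and a set $X$ with $|X|\ge t$, put

$$\rho=\frac{\mathbb E\,\alpha(T)}t,\qquad m(X)=\frac{|X|}t\,\mathbb E_{T\subseteq X}\,\alpha(T).$$

Then $m(T)=\alpha(T)$ and $m(S)=y(S)$. For a homogeneous scheme, $\rho=F/F_{\rm JCM}$.

We use two standard facts about the Johnson scheme [15].

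**(J1)** A function $\phi$ on $t$-sets has an orthogonal decomposition $\sum_i\phi_i$, where $\phi_0$ is its mean and $\phi_0+\phi_1$ is its projection onto the span of the indicators $\mathbf 1\{k\in T\}$. For a random $n$-set $X$ with $n\ge t$,

$$\mathbb E_X\big(\mathbb E_{T\subseteq X}\phi(T)\big)^2=\sum_i\frac{(t)_i(K-n)_i}{(n)_i(K-t)_i}\,\mathbb E\phi_i^2 .$$

**(J2)** Let $X'$ arise from a random $n$-set $X$, $n<K$, by swapping a random member with a random nonmember. Every function $\psi$ satisfies

$$\operatorname{Var}\psi(X)\le\frac{n(K-n)}{2K}\,\mathbb E\big(\psi(X)-\psi(X')\big)^2 .$$

**Lemma 3.** *Every profile has the following properties.*

*(a) If $T\subseteq X$, then $\alpha(T)\le m(X)$.*

*(b) For each $k$ and a random $T\subseteq[K]-k$, we have $\mathbb E\alpha(T)=t\rho$ and $\mathbb E x_k(T)=\rho$.*

*(c) $\operatorname{Var}\alpha\le(\mathbb E\alpha)^2$. For a random $n$-set $X$ with $n>t$,*

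$$\mathbb E\,m(X)=n\rho,\qquad\operatorname{Var}m(X)\le\frac{t(t-1)}{n(n-1)}(n\rho)^2 .$$

*Proof.* For $k\notin X$, let $a_0=\mathbb E_{T\subseteq X}\alpha(T)$ and $a_1=\mathbb E_{A\subseteq X}\alpha(A+k)$. Expanding the definitions gives

$$m(X+k)-m(X)=a_1-\frac{t-1}t\,a_0=\mathbb E_{T\subseteq X}\,x_k(T).$$

By (P1), $m$ is increasing, which proves (a). For $X=[K]-k$, (P2) gives $a_0=a_1=t\rho$, which proves (b).

Condition (P2) also says that $\alpha_1=0$. By (J1), averaging $\alpha$ inside $n$-sets multiplies its variance by at most $t(t-1)/(n(n-1))$. Take $n=t+1$ and use $\alpha(T)\le y(S)$ for $T\subset S$:

$$\mathbb E\alpha^2\le\mathbb E[\alpha(T)y(S)]=\frac{t+1}t\,\mathbb E_S\big(\mathbb E_{T\subset S}\alpha\big)^2\le\frac{t+1}t(\mathbb E\alpha)^2+\frac{t-1}t\operatorname{Var}\alpha .$$

This rearranges to $\operatorname{Var}\alpha\le(\mathbb E\alpha)^2$, and (c) follows. ∎

Part (b) says that all users transmit equally much. For DPDAs, this is [7, Theorem 4].

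## V. Design for Theorem 1

### A. General Design

Fix integers $2\le g\le q\le K$. Form $\lfloor K/q\rfloor$ disjoint user groups of size $q$, and let $Q_0$ be the set of the fewer than $q$ remaining users. A user group is *active* in a set $X$ if at least $g$ of its members lie in $X$. For $q=g$, the existence of an active group is the tribes function of Ben-Or and Linial [12].

*1) Subfile sizes:* Keep each member of $X$ independently with probability $z$, and let $P_X(z)$ be the probability that the kept set has an active group. This polynomial has integer coefficients and is divisible by $z^2$. Define the rational number

$$f(X)=1+\int_0^1\frac{P_X(z)}{z^2}\,dz .$$

The function $f$ is increasing in $X$. Removing a user that belongs to no active group of $X$ leaves it unchanged.

*2) Transmitter selection:* The Margulis–Russo formula [13] gives

$$zP_X'(z)=\sum_{j\in X}\big(P_X(z)-P_{X-j}(z)\big).$$

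Integrating by parts,

$$\sum_{j\in X}\big(f(X)-f(X-j)\big)=\int_0^1\frac{P_X'(z)}z\,dz=f(X)-1+P_X(1).\tag{3}$$

Take $\alpha=f$ on $t$-sets for the moment. If $S$ has an active group, then $P_S(1)=1$, and (3) says that $y(S)=f(S)$. Hence

$$x(S,j)=f(S)-f(S-j)\ge0,$$

and only members of active groups transmit. If $S$ has no active group, then $f(S-j)=1$ and $x(S,j)=1/t$ for all $j\in S$. So (P1) holds.

*3) Memory constraint:* By symmetry, $\sum_{T\ni k}f(T)$ has one value $D_1$ for all $k\notin Q_0$ and one value $D_0$ for all $k\in Q_0$. For $k\notin Q_0$, $k'\in Q_0$, and $A$ avoiding both, we have $f(A+k)\ge f(A)=f(A+k')$. Thus $D_1\ge D_0$. The final profile is

$$\alpha(T)=f(T)+\theta\,|T\cap Q_0|,\qquad\theta=\frac{D_1-D_0}{\binom{K-2}{t-1}},$$

with $\theta=0$ if $Q_0$ is empty. The added term makes (P2) hold. It raises $x(S,j)$ by $\theta$ for $j\in Q_0$ and leaves the other amounts unchanged.

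### B. Subpacketization Analysis

Let $I(T)$ be the number of groups active in $T$. Let $I'(T)$ count those among them that are not contained in $T$. Let $J(T)$ be the number of members of $T$ in active groups.

Suppose that $k\notin T$ lies in $Q_0$, or in a group with at most $g-2$ members in $T$. Then $f(X+k)=f(X)$ for all $X\subseteq T$, so all such $k$ give the same pattern. For any other $k$, symmetry shows that the pattern depends only on how many members of $k$'s group lie in $T$. Hence $T$ has at most $2+I'(T)$ distinct patterns.

If $T+k$ has an active group, its pattern has at most $J(T)+g+|T\cap Q_0|$ parts. Otherwise $I(T)=0$, the user $k$ is of the first kind, and the pattern has $t$ parts.

Put $\nu=\mathbb EI$. The indicators of a uniform $t$-set are negatively associated [16]: two increasing functions, or two decreasing functions, of disjoint sets of indicators have nonpositive covariance. In particular, $\Pr(I=0)\le e^{-\nu}$. Lemma 2 now gives

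$$\frac F{\binom Kt}\le\mathbb E\big[(2+I')(J+g+|T\cap Q_0|)\big]+te^{-\nu}.\tag{4}$$

Let $\ell=\ln s$. We may assume that $s$ exceeds a large absolute constant, since the JCM scheme covers the other cases after $C$ is enlarged.

*1) Case $\mu\ge1/\ell$:* Take $q=g$, so that $I'=0$ and $J=gI$. Here

$$\nu=\nu_g:=\Big\lfloor\frac Kg\Big\rfloor\frac{(t)_g}{(K)_g}\le\frac{K\mu^g}g .$$

Since $\nu_2\ge\mu(t-1)/2\ge\ell$, there is a largest $g\ge2$ with $\nu_g\ge\ell$. For this $g$, the last display gives $g\le t/\ell\le t/2$.

We also have $g\le2t\ell/s$. If $\mu\le1/2$, then $s=t$ and the display gives $2^g\le t$. If $\mu>1/2$, then $\mu\le e^{-s/K}$. The number $v=gs/K$ then satisfies $ve^v\le s$, so $v\le\ell$ and $g\le K\ell/s\le2t\ell/s$.

Next, $\lfloor K/g\rfloor\le3\lfloor K/(g+1)\rfloor$ and $(K-g)/(t-g)\le2/\mu$. By maximality of $g$,

$$\nu_g\le\frac6\mu\,\nu_{g+1}<\frac{6\ell}\mu .$$

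The right side of (4) is therefore at most $2g(\nu+2)+t/s=O\big(t\ell^2/(s\mu)\big)$, as required.

*2) Case $\mu<1/\ell$:* Now $s=t$. Take $g=\lceil\ell\rceil$. Let $\pi(q)$ be the probability that a given group of size $q$ is active in $T$, so that $\nu=\nu(q)=\lfloor K/q\rfloor\pi(q)$.

A union bound gives $\nu(2g)\le t(4\mu)^{g-1}<1$. For $q_1=\lceil2g/\mu\rceil$, the number of members of a group that lie in $T$ has mean at least $2g$ and variance at most its mean. Chebyshev's inequality gives $\pi(q_1)\ge1/2$, so $\nu(q_1)\ge t/(12g)\ge\ell$.

Let $q$ be the least integer above $2g$ with $\nu(q)\ge\ell$. Then $\mu q\le3g$ and $q\le K/2$. Deleting a random member of an active group leaves it active with probability at least $1-g/q\ge1/2$. Hence $\nu(q)\le2\nu(q-1)<2\ell$.

To bound $J$, reveal the members of a group one at a time until $g$ of them are found in $T$. Each later member lies in $T$ with conditional probability at most $t/(K-q)\le2\mu$. Thus

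$$\mathbb EJ\le\nu(g+2\mu q)\le7g\nu .$$

Negative association gives $\mathbb E[IJ]\le(1+\nu)\mathbb EJ$ and $\mathbb E[I\,|T\cap Q_0|]\le3g\nu$. The right side of (4) is therefore at most $(3+\nu)(7g\nu+4g)+1=O(\ell^3)$. This proves Theorem 1. ∎

### C. Concise Example

**Example 2.** Let $q=g$ divide $K$. By (3), a subfile whose label contains $i$ whole groups has size

$$\prod_{l=1}^i\frac{gl}{gl-1}.$$

It has at most two patterns. One has $g(i+1)-1$ parts. The other has $gi$ parts, or $t$ parts if $i=0$.

For $(K,t)=(1040,512)$ and $g=5$, we get $\nu\approx5.956$. The average number of packets per subfile is at most $2g\nu+g-1+te^{-\nu}<65$. The JCM scheme uses 512. By Theorem 3(i), every rate-optimal homogeneous scheme uses more than 244. ◊

### D. Discussion

Theorem 1 reduces the number of packets that must be indexed and managed. It does not reduce the file length needed for exact optimality. A heterogeneous scheme is also a homogeneous scheme with $L$ one-symbol packets, so $L\ge F^*_{\rm hom}$. In our construction, $L$ can be much larger.

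## VI. Converse for Theorem 2

Let $\alpha$ be the profile from Lemma 1, and call $T$ *null* if $\alpha(T)=0$. Lemma 3(c) and the Cauchy–Schwarz inequality give

$$\Pr(\alpha>0)\ge\frac{(\mathbb E\alpha)^2}{\mathbb E\alpha^2}\ge\frac12 .$$

For the other bound, we may assume $t\ge3$.

*Step 1: A null set gives a linear upper bound.* Let $T$ be null. Put $w_j=0$ for $j\in T$ and $w_k=y(T+k)=x_k(T)$ for $k\notin T$. We claim that

$$\alpha(T')\le w(T')\quad\text{for every }T'.\tag{5}$$

We use induction on $d=|D|$, where $D=T'\setminus T$. For $d\le1$, equality holds, because (2) forces $x(T+k,j)=0$ for all $j\in T$.

For $d\ge2$, let $a$ be the largest value of $\alpha$ on the $t$-sets whose part outside $T$ is $D$. Add another member of $T$ to a maximizer to obtain a set $S$. Condition (P1) and the induction hypothesis give

$$ta\le\sum_{j\in S}\alpha(S-j)\le(t-d+1)a+(d-1)w(D).$$

Hence $a\le w(D)$, which proves (5).

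*Step 2: Null sets fall into blocks.* Call $\Lambda(T)=\{k:w_k=0\}$ the *block* of $T$. By (5), every $t$-set $T'\subseteq\Lambda(T)$ is null, and its weights $w'$ satisfy $w'\le w$. Then $T\subseteq\Lambda(T')$, so by symmetry $w'=w$. Consequently, distinct blocks share fewer than $t$ users.

*Step 3: One block contains few $t$-sets.* For a block $\Lambda$, put $P=\Pr(T\subseteq\Lambda)$ and $\varepsilon=1-|\Lambda|/K$. For $k\notin\Lambda$, Step 2 and Lemma 3(b) give $\rho\ge w_kP$. Averaging (5),

$$t\rho\le\frac tK\sum_kw_k\le\frac{t\varepsilon\rho}P .$$

Thus $P\le\varepsilon$. Also $P\le(1-\varepsilon)^t\le e^{-tP}$, and so $P\le(\ln t)/t$.

*Step 4: Counting.* By Step 2, at most one block omits $\bar t/2$ or fewer users. If $T$ lies in any other block, then $y(T+k)>0$ for more than half of the users $k\notin T$.

On the other hand, a set $S$ with $y(S)>0$ has at most one null $t$-subset. Indeed, $S-k$ being null means $x(S,k)=y(S)$, and the amounts $x(S,j)$ sum to $y(S)$. The other blocks therefore contain at most a fraction $2/(t+1)$ of all $t$-sets.

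Adding the bound from Step 3, at most a fraction $(2+\ln t)/t$ of the $t$-sets is null. ∎

## VII. Converse for Theorem 3

Throughout Sections VII-A to VII-D, $t$ is a power of the prime $p$, $K\ge2t+1$, and $\alpha$ is an integral profile. By Lemma 1, it suffices to bound $\rho$ from below.

### A. Coloring the Users

**Lemma 4.** *Let $|Q|\ge2t-1$ and $\phi:\binom Q{t-1}\to\mathbb Z$. For $T\subseteq Q$, put $\bar\phi(T)=\frac1t\sum_{j\in T}\phi(T-j)$.*

*(a) If $\bar\phi$ is integer-valued, then $\phi$ is constant modulo $p$.*

*(b) If every value of $\bar\phi$ is a value of $\phi$, then $\phi$ is constant.*

*Proof.* (a) Any two $(t-1)$-sets lie in a common $(2t-1)$-set, so we may assume $|Q|=2t-1$. We claim that

$$\phi(A)=\sum_{T\subseteq Q}(-1)^{|A\setminus T|}\binom{t-1}{|A\setminus T|}^{-1}\bar\phi(T).\tag{6}$$

On the right, $\phi(A)$ has coefficient 1. If $|A\setminus A'|=i\ge1$, then $\phi(A')$ has coefficient

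$$\frac{(-1)^i}t\left[(t-i)\binom{t-1}i^{-1}-i\binom{t-1}{i-1}^{-1}\right]=0 .$$

This proves (6). Since $(1+z)^t\equiv1+z^t\pmod p$, we have $\binom{t-1}i\equiv(-1)^i\pmod p$ for $0\le i<t$. Reducing (6) modulo $p$ gives $\phi(A)\equiv\sum_T\bar\phi(T)$, which does not depend on $A$.

(b) Suppose that $\phi$ is not constant. Let $d>0$ be the greatest common divisor of the differences of its values, and let $v$ be one of its values. The function $(\phi-v)/d$ and its averages are integer-valued. By (a), it is constant modulo $p$, which contradicts the choice of $d$. ∎

Part (a) can also be derived from Wilson's diagonal form for inclusion matrices [14].

For distinct users $k,k'$ and sets $A$ avoiding both, define

$$\Delta_{kk'}(A)=\alpha(A+k)-\alpha(A+k').$$

Its averages are

$$\bar\Delta_{kk'}(T)=y(T+k)-y(T+k').\tag{7}$$

These are integers and $K-2\ge2t-1$. By Lemma 4(a), each $\Delta_{kk'}$ is constant modulo $p$. Since $\Delta_{kk'}+\Delta_{k'k''}=\Delta_{kk''}$, there are *colors* $c_k\in\mathbb Z_p$ such that, for all $k,k'\in S$,

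$$x(S,k)-x(S,k')=\Delta_{kk'}(S-k-k')\equiv c_k-c_{k'}\pmod p .\tag{8}$$

For even $K$ and $t$, let $\rho_0$ denote the right side of (1) divided by $F_{\rm JCM}$. Appendix B shows that, for any set $B_0$ of $K/2$ users,

$$t\rho_0=\mathbb E\min\{|T\cap B_0|,\,|T\setminus B_0|\}.\tag{9}$$

### B. Case 1: At Least Two Colors

Let $\Gamma$ be a smallest nonempty color class and $B=[K]\setminus\Gamma$, so that $|B|\ge K/2$. Fix $k\in\Gamma$, let $T\subseteq[K]-k$ be random, and put $b=|T\cap B|$. Then $\mathbb Eb\ge t/2$.

If $p$ divides $x_k(T)$, then by (8) every member of $T\cap B$ transmits in $T+k$, and (2) gives $\alpha(T)\ge b$. Otherwise $x_k(T)\ge1$ and every member of $T\cap\Gamma$ transmits, so $\alpha(T)\ge t-b$. In both cases, every real $h\ge t/2$ satisfies

$$\alpha(T)+(2h-t)x_k(T)\ge\min\{b,2h-b\}=h-|b-h| .$$

Taking expectations with Lemma 3(b),

$$\rho\ge\frac12\Big(1-\mathbb E\Big|\frac bh-1\Big|\Big).\tag{10}$$

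*Part (i).* Take $h=\mathbb Eb$. Since $\operatorname{Var}b\le t/4$, (10) gives $\rho\ge\frac12(1-t^{-1/2})$.

*Part (ii).* Choose $B_0\subseteq B$ of size $K/2$, put $b_0=|T\cap B_0|$, and take $h=t|B|/K$. Then $\mathbb E[2b_0/t\mid b]=b/h$. Jensen's inequality and (10) give

$$\rho\ge\frac12\Big(1-\mathbb E\Big|\frac{2b_0}t-1\Big|\Big)=\frac1t\,\mathbb E\min\{b_0,t-b_0\}.$$

This minimum is invariant under a transitive group of permutations of the users. Its mean is therefore unaffected by the condition $k\notin T$, and (9) gives $\rho\ge\rho_0$.

*Part (iii).* Here $p=t$. Fix $j\in B$, let $S$ be random subject to containing $k$ and $j$, and put $G=x(S,k)-x(S,j)$.

By (P2), $\mathbb EG=0$. By (8), $G\equiv\delta\pmod t$ for a fixed $\delta\in[t-1]$. Hence $G\ge\delta$ or $G\le\delta-t$, and in both cases

$$x(S,k)\ge\max\{G,0\}\ge\frac\delta t\,(G+t-\delta).$$

It follows that $\mathbb E[x_k(T)\mid j\in T]\ge\delta(t-\delta)/t\ge1-1/t$. Summing over $j\in B$,

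$$\mathbb E[x_k(T)\,b]\ge(1-1/t)\,\mathbb Eb .\tag{11}$$

If $|\Gamma|\le K/t$, then $\mathbb Eb\ge t-1$. Since $b\le t$, (11) gives $\rho\ge1-2/t$, which suffices.

Suppose instead that $|\Gamma|>K/t$. By (2) and Lemma 3(c) with $n=t+1$,

$$\frac1K\sum_{i\in[K]}\mathbb Ex_i^2\le\frac{\mathbb E\,y(S)^2}{t+1}\le2t\rho^2 .$$

We may therefore choose $k\in\Gamma$ with $\mathbb Ex_k^2\le2t^2\rho^2$.

Put $\lambda=\sqrt{2t\ln t}$. Hoeffding's inequality for sampling without replacement [17] gives $\Pr(b>\mathbb Eb+\lambda)\le e^{-2\lambda^2/t}=t^{-4}$. By Cauchy–Schwarz, this event contributes at most $2\rho$ to the left side of (11). Hence

$$\rho\,(\mathbb Eb+\lambda+2)\ge(1-1/t)\,\mathbb Eb .$$

With $\mathbb Eb\ge t/2$, we obtain $\rho\ge1-(2\lambda+5)/t$, which is (iii).

### C. Case 2: One Color

Now all amounts $x(S,j)$ within one multicast group are congruent modulo $p$. Put $n=2t+1$.

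Call an $n$-set $U$ *light* if $m(U)<t$. Call a set $X$ with $|X|>t$ *linear* if there are weights with $\alpha(T)=w(T)$ for all $T\subseteq X$. In that case $m(X)=w(X)$ and $x(S,j)=w_j$ for all $j\in S\subseteq X$. The weights are thus uniquely determined nonnegative integers.

**Lemma 5.** *A light set $U$ is linear, with weights divisible by $p$. Moreover, $U+k$ is linear for every $k\notin U$.*

*Proof.* By Lemma 3(a), every $T\subseteq U$ has $\alpha(T)<t$. For any $k\notin T$, (2) then shows that some member of $T$ is silent in $T+k$. All amounts in $T+k$ are therefore multiples of $p$. By (2) again, fewer than $t/p\le t/2$ members of $T$ transmit in $T+k$.

Consequently, for any $k,k'\notin T$, some $j\in T$ is silent in both $T+k$ and $T+k'$. By (7),

$$\bar\Delta_{kk'}(T)=\alpha(T-j+k)-\alpha(T-j+k')=\Delta_{kk'}(T-j).$$

Lemma 4(b) shows that $\Delta_{kk'}$ is constant on the $(t-1)$-subsets of $U\setminus\{k,k'\}$. This holds for every pair of users.

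For pairs inside $U$, these constants have the form $w_k-w_{k'}$, by the additivity of $\Delta$ noted before (8). Then $\alpha(T)-w(T)$ is unchanged by swaps inside $U$, so it is constant. A common shift of the weights makes it zero. Thus $U$ is linear, and its weights are multiples of $p$ by the first paragraph.

Finally, let $k\notin U$. For $A\subseteq U$ and $i\in U\setminus A$,

$$\alpha(A+k)-w(A)=\Delta_{ki}(A)+w_i .$$

Any two sets $A$ avoid a common $i\in U$, so the left side does not depend on $A$. Taking it as $w_k$ shows that $U+k$ is linear. ∎

**Lemma 6.** *If there is only one color, then*

$$\rho\ge\frac t{n+\sqrt{n(1-n/K)}} .\tag{12}$$

*Proof.* We may assume $\rho\le1/2$. Let $U$ be a random $n$-set. For $k\in U$, let $\omega(U,k)$ be the weight of $k$ if $U$ is linear, and 0 otherwise.

*Step 1: The weights are small in mean square.* Choose a random user $k$, two independent random $t$-sets $T,T'\subseteq[K]-k$, and a random $n$-set $U$ containing $T\cup T'\cup\{k\}$. By symmetry, $U$ is uniform and $k$ is uniform in $U$. If $U$ is linear, then $x_k(T)=x_k(T')=\omega(U,k)$. Lemma 3(b) gives

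$$\mathbb E\,\omega(U,k)^2\le\mathbb E[x_k(T)\,x_k(T')]=\rho^2 .\tag{13}$$

*Step 2: At most half of the $n$-sets are light.* Let $\chi(U)$ indicate that $U$ is light. The nonzero weights of a light set are at least 2, so such a set has $m(U)\le\frac12\sum_kw_k^2$. By (13),

$$\mathbb E[m\chi]\le n\rho^2/2\le n\rho/4 .$$

Lemma 3(c) gives $\operatorname{Var}m\le(n\rho)^2/4$, and $\operatorname{Var}\chi\le1/4$. Hence

$$n\rho\,\mathbb E\chi-\mathbb E[m\chi]=-\operatorname{Cov}(m,\chi)\le n\rho/4 .$$

Together these give $\mathbb E\chi\le1/2$.

*Step 3: The average shortfall is small.* Put $\psi(U)=\max\{t-m(U),0\}$. It vanishes unless $U$ is light. Step 2 and Cauchy–Schwarz give $(\mathbb E\psi)^2\le\frac12\mathbb E\psi^2$, that is,

$$(\mathbb E\psi)^2\le\operatorname{Var}\psi .$$

Let $U'=U-j+k$. If neither $U$ nor $U'$ is light, then $\psi(U)=\psi(U')=0$. Otherwise $U\cup U'$ is linear by Lemma 5, so $|\psi(U)-\psi(U')|\le|w_j-w_k|$. In both cases,

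$$\big(\psi(U)-\psi(U')\big)^2\le\omega(U,j)^2+\omega(U',k)^2 .$$

By (J2) and (13), $\operatorname{Var}\psi\le n(1-n/K)\rho^2$. This also holds trivially when $K=n$. Therefore

$$t-n\rho\le\mathbb E\psi\le\rho\sqrt{n(1-n/K)},$$

which is (12). ∎

### D. Completion of the Proof

Section VII-B proves all three lower bounds when there are at least two colors. Suppose now that there is one color.

For (i), (12) gives

$$\rho\ge\frac t{n+\sqrt n}=\frac12\big(1-n^{-1/2}\big)\ge\frac12\big(1-t^{-1/2}\big).$$

For (iii), (2) writes $\alpha(T)$ as a sum of $t$ numbers that are congruent modulo $p=t$. Every nonzero value of $\alpha$ is therefore at least $t$. The bounds of Section VI give

$$\rho\ge\Pr(\alpha>0)\ge\max\Big\{\frac12,\;1-\frac{2+\ln t}t\Big\}.$$

This proves (iii). It also proves the lower bound in (ii) for $t=2$, since $\rho_0\le1/2$. For $t\ge4$, Appendix B shows that the right side of (12) is at least $\rho_0$.

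It remains to attain (1), for which we use the two-group design of [10]. Its profile is $\alpha(T)=\min\{|T\cap B_0|,|T\setminus B_0|\}$ with $|B_0|=K/2$. Each $S$ has odd size. The amount $x(S,j)$ equals 1 on the smaller side of $S$ and 0 on the larger side, and (P2) holds by symmetry. The profile is thus integral, and Lemma 2 with (9) gives (1). ∎

### E. Discussion

Suppose that a family of $t$-sets covers all users equally often, and that every $S$ contains either exactly one or exactly $t+1$ of its members. Put $\alpha=0$ on the family and $\alpha=1$ elsewhere. If $\alpha$ is nonzero, it is an integral profile. Two classical designs [18] give such families.

**Example 3 (The condition $K>2t$).** Each 5-set contains exactly one of the 14 blocks of the Steiner system $S(3,4,8)$. For $(K,t)=(8,4)$, this gives $F=56=F_{\rm JCM}/5$. The bound in Theorem 3(i) would be $F_{\rm JCM}/4$. ◊

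**Example 4 (The prime power condition).** Let $(K,t)=(24,6)$, and take the 6-sets contained in the 759 octads of $S(5,8,24)$. Two octads share at most four points, and

$$759\cdot8+759\cdot28\cdot16=\binom{24}7 .$$

Hence every 7-set either lies in an octad or meets exactly one octad in six points. We get $F=\binom{24}6-759\cdot28=113344\approx0.14\,F_{\rm JCM}$. The bound in Theorem 3(i) would be about $0.30\,F_{\rm JCM}$. ◊

In the same way, a perfect single-error-correcting code in the Johnson graph $J(K,t+1)$ that covers all users equally often would give $F<\binom Kt$. Extending Theorem 3(i) to all large $t$ would thus also exclude such codes for large $t$ and $K>2t$. Their nonexistence is part of Delsarte's 1973 conjecture, proved only in 2026 [19].

## VIII. Concluding Remarks

Under identical uncoded placement with $N\ge K$, unequal packets reduce the JCM factor $t$ to a polylogarithm at every fixed memory ratio. With equal packets and linear delivery, the factor cannot be reduced by more than a constant when $t$ is a prime power and $\mu<1/2$.

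Two gaps remain. First, we have not determined the order of $F^*_{\rm hom}$ for $t$ that is not a prime power, or for fixed $\mu\ge1/2$. Examples 3 and 4 show that exceptional designs affect both cases. Second, a factor $O(\log^2K)$ separates Theorems 1 and 2 at fixed $\mu$.

## Appendix A: Proof of Lemma 1

In this appendix, $T$ ranges over all nonempty user sets, and $\alpha(T)$ is the length of $W_{i,T}$. A packet stored by nobody could not be delivered. Fix the demands $d_k=k$ and let $Y=(Y_1,\dots,Y_K)$.

For $Q\subseteq[K]$, let $V_Q$ consist of all subfiles of the library *except* those $W_{k,T}$ with $k\notin T$ and $T+k\subseteq Q$. Put $\eta(Q)=H(Y\mid V_Q)$, measured in field symbols.

Let $k\in Q$. The message $Y_k$ is a function of $Z_k$, and $(Y,Z_k)$ determines $W_k$. Also, $(W_k,Z_k,V_Q)$ consists of the same subfiles as $V_{Q-k}$. Hence

$$\eta(Q)-H(Y_k\mid V_Q)\ge H(Y\mid Z_k,V_Q)=\sum_{T\subseteq Q-k}\alpha(T)+\eta(Q-k).\tag{14}$$

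The messages of users outside $Q$ are determined by $V_Q$, so $\sum_{k\in Q}H(Y_k\mid V_Q)\ge\eta(Q)$. Summing (14) over $k\in Q$ gives

$$(|Q|-1)\,\eta(Q)\ge\sum_{k\in Q}\Big[\sum_{T\subseteq Q-k}\alpha(T)+\eta(Q-k)\Big].$$

The function $\eta_0(Q)=\sum_{T\subseteq Q}\alpha(T)\,(|Q|/|T|-1)$ satisfies this relation with equality. The difference $\xi=\eta-\eta_0$ vanishes on singletons and satisfies

$$(|Q|-1)\,\xi(Q)\ge\sum_{k\in Q}\xi(Q-k).$$

It follows that $\xi\ge0$, and that $\xi([K])=0$ forces $\xi=0$ everywhere.

The memory constraints give $\sum_T|T|\,\alpha(T)\le tL$. Since $1/z$ is decreasing and strictly convex,

$$LR_{\rm JCM}\ge\eta([K])\ge\eta_0([K])\ge L\,(K/t-1)=LR_{\rm JCM}.$$

Equality holds throughout. So $\alpha$ is supported on $t$-sets and every cache is full, which is (P2).

Moreover, $\eta(S)=\eta_0(S)=y(S)$ for every $(t+1)$-set $S$. Then (14) gives $y(S)\ge\alpha(S-k)$, which is (P1).

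In a homogeneous scheme, $\eta(S)$ equals the packet length times the rank of a coefficient matrix. Thus $y(S)$ is an integer number of packets. ∎

## Appendix B: Two Calculations for Even $K$ and $t$

*1) Proof of (9).* Let $h=K/2$, $u_a=\binom ha\binom h{t-a}$, and $v_a=a(h-t+a)u_a$. Then $v_{a+1}=(h-a)(t-a)u_a$, so $v_a-v_{a+1}=h(2a-t)u_a$. By symmetry and telescoping,

$$\sum_au_a\Big|a-\frac t2\Big|=\sum_{a\ge t/2}(2a-t)u_a=\frac{v_{t/2}}h=\frac t2\Big(1-\frac tK\Big)\binom h{t/2}^2 .$$

Since $\min\{a,t-a\}=t/2-|a-t/2|$, (9) follows.

*2) The bound (12) is at least $\rho_0$ for $t\ge4$.* For even $i$, let $\kappa_i=2^{-i}\binom i{i/2}$. Then

$$\rho_0=\frac{1-\gamma}2,\qquad\gamma=\frac{\bar t}K\cdot\frac{\kappa_t\kappa_{\bar t}}{\kappa_K}.$$

From $\kappa_{i+2}/\kappa_i=(i+1)/(i+2)$, the sequence $i\kappa_i^2$ increases and $(i+1)\kappa_i^2$ decreases. Hence $\kappa_t^2\ge9/(16t)$ and $\kappa_{\bar t}^2/\kappa_K^2\ge K/(\bar t+1)$. With $n=2t+1$,

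$$n\gamma^2\ge\frac{9\,\bar t^{\,2}}{8K(\bar t+1)}\ge\frac{\bar t-1/2}K ,$$

where the last step is equivalent to $(\bar t-2)^2\ge0$.

Write the right side of (12) as $(1-\gamma')/2$. Put $u=\sqrt n\ge3$ and $z=\sqrt{1-n/K}$. Then

$$n\gamma'^2=\Big(\frac{1+uz}{u+z}\Big)^2=1-\frac{(u^2-1)(1-z^2)}{(u+z)^2}\le1-\frac{u-1}{u+1}\cdot\frac nK\le1-\frac n{2K}=\frac{\bar t-1/2}K .$$

Thus $\gamma'\le\gamma$, as claimed. ∎
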